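# A LOOMIS–WHITNEY INEQUALITY FOR THE TENSOR PRODUCT OF GREEDY BASES AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the thresholding greedy algorithm loses against best $m$-term approximation for a tensor product of $d$ greedy bases of $L_p([0,1))$, $1<p<\infty$, $p\ne2$. Kerkyacharian, Picard and Temlyakov proved that the loss is at most of order $(\log m)^{(d-1)|1/2-1/p|}$. We show that their bound belongs to a family of Loomis–Whitney type inequalities connecting the losses of partial products. When the factors are allowed to differ, these inequalities and monotonicity describe completely the possible exponents of $\log m$. For a single basis whose $k$th tensor power is greedy, the number $d-1$ can be replaced by $d/k-1$ for all $d\ge k$, and we construct an orthogonal basis for which this order is exact. We also find all possible pairs of exponents for the square and the $d$th power of one greedy basis.

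## 1. Introduction

This paper concerns the efficiency of greedy approximation by tensor product bases. We first fix the notation and review what is known. Throughout, functions are real, $1<p<\infty$, $p\neq2$, and
$$\theta:=|1/2-1/p|.$$
Constants in $\ll$ and $\asymp$ may depend on $p$, $d$, the bases and other fixed parameters. They do not depend on $m\ge2$, on index sets or on coefficients.

Let $\Psi=\{\psi_n\}$ be a normalized basis of $L_p$. Denote by $G_m(f,\Psi)$ the sum of $m$ terms of the expansion of $f$ whose coefficients are largest in modulus. Denote by $\sigma_m(f,\Psi)_p$ the distance from $f$ to the set of linear combinations of $m$ elements of $\Psi$. Let $L_m(\Psi)$ be the best constant in
$$\|f-G_m(f,\Psi)\|_p\le L_m(\Psi)\,\sigma_m(f,\Psi)_p .$$
The basis is *greedy* if these constants are bounded. Put
$$\mu(m,\Psi):=\sup_{1\le|\Lambda|=|\Lambda'|\le m}\Big\|\sum_{n\in\Lambda}\psi_n\Big\|_p\Big/\Big\|\sum_{n\in\Lambda'}\psi_n\Big\|_p .$$
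By [KT], $\Psi$ is greedy exactly when it is unconditional and $\mu(m,\Psi)$ is bounded. For every unconditional basis $L_m(\Psi)\asymp\mu(m,\Psi)$ (see [W], [KaT]), so we state our results for $\mu$.

The Haar basis is greedy [T1]. For its $d$th tensor power, $\mu$ has order $(\log m)^{(d-1)\theta}$ (see [T2], [W]). Kerkyacharian, Picard and Temlyakov showed that no greedy basis behaves worse. We write $\times$ for the tensor product and $\Psi^d$ for the tensor power.

**Theorem A** ([KPT]). *If $\Psi$ is a greedy basis of $L_p([0,1))$, then $\mu(m,\Psi^d)\ll(\log m)^{(d-1)\theta}$.*

An application to the weak Chebyshev greedy algorithm is given in [DGHKT]. The opposite extreme was found by Kamont.

**Theorem B** ([K]). *There is a general Haar system all of whose tensor powers, after normalization, are greedy bases of the spaces $L_p([0,1)^d)$.*

We know of no earlier description of what lies between these extremes. Consider bases $\Psi_1,\dots,\Psi_d$ of $L_p([0,1))$. The letters $S,T,U$ will denote nonempty subsets of $[d]:=\{1,\dots,d\}$, and $\Psi_S$ will denote the tensor product of the $\Psi_i$, $i\in S$.

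**Definition 1.** A *fractional cover* of $S$ is a family of numbers $c_T\ge0$, $T\subset S$, such that $\sum_{T\ni i}c_T\ge1$ for every $i\in S$.

In Section 2 we prove the following inequality.

**Theorem 1.** *Let $\Psi_1,\dots,\Psi_d$ be normalized unconditional bases of $L_p([0,1))$. For every $S$ and every fractional cover of $S$,*
$$(\log m)^{\theta}\mu(m,\Psi_S)\ll\prod_{T\subset S}\Big((\log m)^{\theta}\mu(m^d,\Psi_T)\Big)^{c_T}.\tag{1.1}$$

This has the form of the projection inequalities of Loomis and Whitney [LW] and Shearer [CGFS]. The cover by singletons gives Theorem A. The cover of $[d]$ by all $k$-element sets, with weights $\binom{d-1}{k-1}^{-1}$, gives an improvement: *if $\Psi$ and $\Psi^k$ are greedy, then*
$$\mu(m,\Psi^d)\ll(\log m)^{(d/k-1)\theta},\qquad d\ge k.\tag{1.2}$$
In Section 3 we show that (1.2) is sharp. All systems that we construct are orthogonal and do not depend on $p$, apart from normalization. We write $x_+:=\max(x,0)$.

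**Theorem 2.** *For every $0<\beta\le1$ there is an orthogonal system $\Psi$ which is a greedy basis of each $L_p([0,1))$ and satisfies*
$$\mu(m,\Psi^d)\asymp(\log m)^{(d\beta-1)_+\theta},\qquad d=1,2,\dots .$$

For $\beta=1/k$ the powers $\Psi,\dots,\Psi^k$ are greedy, while each higher power has the largest loss allowed by (1.2).

**Definition 2.** The *exponent* of a normalized unconditional basis $\Psi$ of $L_p$ is
$$\gamma(\Psi):=\limsup_{m\to\infty}\frac{\log\mu(m,\Psi)}{\theta\log\log m}.$$

Our main result, proved in Section 4, is a converse to Theorem 1. It determines all relations between the exponents of partial products of greedy bases.

**Theorem 3.** *Let $g$ be a real function on the nonempty subsets of $[d]$. There exist greedy bases $\Psi_1,\dots,\Psi_d$ of $L_p([0,1))$ with $\gamma(\Psi_S)=g(S)$ for all $S$ if and only if*

(i) *$g(\{i\})=0$ for all $i$;*

(ii) *$g(T)\le g(S)$ for $T\subset S$;*

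(iii) *$1+g(S)\le\sum_{T\subset S}c_T(1+g(T))$ for every $S$ and every fractional cover of $S$.*

*In that case the bases can be chosen orthogonal, the same for all $p$, and such that $\mu(m,\Psi_S)\ll(\log m)^{g(S)\theta}$ for all $S$.*

**Corollary 1.** *Let $\mathcal K$ be a family of nonempty subsets of $[d]$ which contains all singletons and is closed under taking nonempty subsets. There are greedy bases $\Psi_1,\dots,\Psi_d$ of $L_p([0,1))$ such that $\Psi_S$ is greedy if and only if $S\in\mathcal K$.*

Further restrictions appear when all the factors coincide. They are the subject of Section 5.

**Theorem 4.** *Let $d\ge3$.*

(a) *There is a greedy basis $\Psi$ of $L_p([0,1))$ with $\gamma(\Psi^2)=g_2$ and $\gamma(\Psi^d)=g_d$ if and only if $0\le g_2\le1$ and*
$$\max\big(\lfloor d/2\rfloor g_2,\ dg_2-1\big)\le g_d\le\tfrac d2(1+g_2)-1.\tag{1.3}$$

(b) *Let $0=g_1\le g_2\le\dots\le g_d\le1/(d-1)$. There is a greedy basis $\Psi$ of $L_p([0,1))$ with $\gamma(\Psi^j)=g_j$ for all $j\le d$ if and only if $g_{jk}\ge jg_k$ whenever $jk\le d$.*

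By (a), if the exponent in Theorem A is sharp for a given basis in one dimension $d\ge2$, then it is sharp for that basis in every dimension. For $d\ge4$ we do not obtain a description of all vectors $(\gamma(\Psi^j))_{j\le d}$ outside the range covered by (b).

## 2. Proof of Theorem 1

We use several known facts, all recalled in [KPT, Section 2]. A tensor product of unconditional bases of $L_p$ is an unconditional basis. A normalized unconditional basis $\Psi$ of $L_p([0,1)^d)$ satisfies
$$\Big\|\sum a_n\psi_n\Big\|_p\asymp\Big\|\Big(\sum|a_n\psi_n|^2\Big)^{1/2}\Big\|_p.\tag{2.1}$$
If the expansions of the functions $f_s$ involve disjoint sets of indices, then for $p>2$
$$\Big(\sum\|f_s\|_p^p\Big)^{1/p}\ll\Big\|\sum f_s\Big\|_p\ll\Big(\sum\|f_s\|_p^2\Big)^{1/2},\tag{2.2}$$
and for $p<2$ both inequalities are reversed. Finally, $\Psi$ has a subsequence equivalent to the unit vector basis of $\ell_p$ [KP].

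For a nonzero finite sum $f=\sum a_n\psi_n$ put
$$\kappa(f):=\|f\|_p/\|a\|_{\ell_p}\quad(p>2),\qquad \kappa(f):=\|a\|_{\ell_p}/\|f\|_p\quad(p<2).$$
Let $\omega(m,\Psi)$ be the supremum of $\kappa(f)$ over sums with at most $m$ terms. Let $D(m,\Psi)$ be the same supremum with all nonzero coefficients equal to $1$. Then $1\le D\le\omega$.

The facts above show that the infimum (for $p>2$) or the supremum (for $p<2$) of $\|\sum_{n\in\Lambda}\psi_n\|_p$ over $|\Lambda|=k$ has order $k^{1/p}$. Hence
$$\mu(m,\Psi)\asymp D(m,\Psi).\tag{2.3}$$

In the next two lemmas the bases are normalized and unconditional. Inequality (2.5) is the induction step of [KPT], and Lemma 2.2 is their Lemmas 2.2 and 2.3 with the dependence on $D$ retained. The new point is to apply Lemma 2.2 to a product and combine it with (2.4).

**Lemma 2.1.** *For all $m,m'\ge1$,*
$$\omega(mm',\Psi\times\Phi)\ge\omega(m,\Psi)\,\omega(m',\Phi),\qquad D(mm',\Psi\times\Phi)\ge D(m,\Psi)\,D(m',\Phi),\tag{2.4}$$
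$$D(m,\Psi\times\Phi)\le\omega(m,\Psi)\,D(m,\Phi).\tag{2.5}$$

*Proof.* The quantity $\kappa$ is multiplicative on products $f_1(x)f_2(y)$, which gives (2.4).

Let $|\Lambda|\le m$. Write the sum of the elements of $\Psi\times\Phi$ over $\Lambda$ as $f=\sum_n\psi_n(x)f_n(y)$, where $f_n$ is the sum of the elements of $\Phi$ over the section $\Lambda(n)$. For $p>2$, integration first in $x$ gives
$$\|f\|_p^p\le\omega(m,\Psi)^p\sum_n\|f_n\|_p^p\le\omega(m,\Psi)^pD(m,\Phi)^p|\Lambda|.$$
For $p<2$ the inequalities are reversed and $\omega$, $D$ are replaced by their reciprocals. ∎

**Lemma 2.2.** *We have $\omega(m,\Psi)\ll(\log m)^\theta D(m,\Psi)$.*

*Proof.* Let $f=\sum a_n\psi_n$ have at most $m$ terms, with $\max|a_n|=1$. Set $L:=\lceil\log_2m\rceil$ and
$$\Lambda_s:=\{n:2^{-s-1}<|a_n|\le2^{-s}\},\qquad y_s:=2^{-s}|\Lambda_s|^{1/p},\qquad0\le s<L.$$
The moduli of the remaining coefficients have sum at most $1$. Since $y_0\ge1$, we have $\|y\|_{\ell_p}\asymp\|a\|_{\ell_p}$.

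Write $D:=D(m,\Psi)$. Unconditionality, (2.2) and Hölder's inequality give
$$\|f\|_p\ll1+D\|y\|_{\ell_2}\ll DL^\theta\|y\|_{\ell_p}\qquad(p>2),$$
$$\|f\|_p\gg D^{-1}\|y\|_{\ell_2}\ge D^{-1}L^{-\theta}\|y\|_{\ell_p}\qquad(p<2).\qquad∎$$

*Proof of Theorem 1.* Put $\omega_T:=\prod_{i\in T}\omega(m,\Psi_i)$. By (2.4) and Lemma 2.2,
$$\omega_T\le\omega(m^d,\Psi_T)\ll(\log m)^\theta D(m^d,\Psi_T).\tag{2.6}$$
Repeated use of (2.5) gives, for $T\subset S$,
$$D(m,\Psi_S)\le D(m,\Psi_T)\,\omega_S/\omega_T.\tag{2.7}$$
Let $c:=\sum c_T$, so that $c\ge1$. Raise (2.7) to the power $c_T/c$ and multiply over $T$. Since each $\omega(m,\Psi_i)\ge1$, the covering condition gives $\omega_S\le\prod\omega_T^{c_T}$. Therefore, by (2.6),
$$D(m,\Psi_S)\le\prod_TD(m,\Psi_T)^{c_T/c}\,\omega_T^{c_T(1-1/c)}\ll(\log m)^{(c-1)\theta}\prod_TD(m^d,\Psi_T)^{c_T}.$$
In view of (2.3), this is (1.1). ∎

## 3. Proof of Theorem 2

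We construct bases for which $\mu$ is governed by convolutions of numerical sequences. As in [K], they are martingale bases equivalent to subsystems of the Haar basis. Our subsystems occupy a prescribed fraction of each dyadic level.

**Definition 3.1.** A *density* is a sequence $\nu(t)$, $t=0,1,\dots$, such that $\nu(0)=1$, $\nu(t)\in\{0,2^{-1},\dots,2^{-t}\}$ for $t\ge1$, and $\sum_t\nu(t)=\infty$. We extend it by zero to negative $t$.

A dyadic interval of length $2^{-t}$ is said to have level $t$. We associate with $\nu$ a family $\mathcal A_\nu$ of dyadic intervals. It contains $I=[0,1)$, for which we put $\hat I:=I$. If $t\ge1$ and $\nu(t)=2^{-l}$, divide each dyadic interval $\hat I$ of level $t-l$ into $2^l$ equal parts, and include in $\mathcal A_\nu$ the part $I$ that is *second from the left*.

For $I\in\mathcal A_\nu$ of level $t$ write $\nu_I:=\nu(t)$, so that $|I|=\nu_I|\hat I|$. The members of level $t$ have total length $\nu(t)$.

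Every member other than $[0,1)$ is the right half of its dyadic parent. The dyadic intervals strictly between $I$ and $\hat I$ are all left halves. Consequently,
$$I,J\in\mathcal A_\nu,\quad I\subsetneq J\quad\Longrightarrow\quad\hat I\subset J.\tag{3.1}$$

Enumerate $\mathcal A_\nu$ as $J_0,J_1,\dots$ in order of nonincreasing length. Let $\mathcal F_k$ be the algebra generated by $J_0,\dots,J_k$. Put
$$f_{J_0}:=1,\qquad f_{J_k}:=\chi_{J_k}-\mathbb E(\chi_{J_k}\mid\mathcal F_{k-1}),\qquad\Psi_\nu:=\{f_I/\|f_I\|_p\}_{I\in\mathcal A_\nu}.$$
We denote by $h_I$ the Haar function of mean zero with $|h_I|=\chi_I$.

**Lemma 3.1.** *The system $\Psi_\nu$ is orthogonal. It is a greedy basis of $L_p([0,1))$, equivalent to $\{|I|^{-1/p}h_I\}_{I\in\mathcal A_\nu}$.*

*Proof.* Let $V_t$ be the union of the members of level $t$. By (3.1), $|V_s\cap V_t|\le|V_s||V_t|$ for $s<t$. Thus the variance of $\sum_{t\le n}\chi_{V_t}$ does not exceed its mean, which tends to infinity. By Chebyshev's inequality, almost every point belongs to infinitely many members. Every open set is therefore a union of members up to a null set, and the $\mathcal F_k$ generate the Borel sets modulo null sets.

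Each $J_i$ with $i<k$ either contains the parent of $J_k$ or is disjoint from it. Hence this parent lies in one atom of $\mathcal F_{k-1}$, and $\mathcal F_k$ has exactly one atom more than $\mathcal F_{k-1}$. It follows that the $f_{J_k}$ form a complete sequence of martingale differences, and that
$$\tfrac12\chi_{J_k}\le|f_{J_k}|\le\chi_{J_k}+\mathbb E(\chi_{J_k}\mid\mathcal F_{k-1}),\qquad k\ge1.$$
Martingale differences are orthogonal and are unconditional in $L_p$ [B]. Stein's inequality [S] states that
$$\Big\|\Big(\sum|\mathbb E(\varphi_k\mid\mathcal F_{k-1})|^2\Big)^{1/2}\Big\|_p\ll\Big\|\Big(\sum|\varphi_k|^2\Big)^{1/2}\Big\|_p$$
for arbitrary functions $\varphi_k$. Together with (2.1), these facts yield
$$\Big\|\sum a_If_I\Big\|_p\asymp\Big\|\Big(\sum a_I^2\chi_I\Big)^{1/2}\Big\|_p\asymp\Big\|\sum a_Ih_I\Big\|_p.$$
Since the Haar basis is greedy, so is $\Psi_\nu$. ∎

The next lemma is a localized inequality of Rosenthal type (compare [R], [B]). Its proof uses the standard method of principal intervals.

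**Lemma 3.2.** *Let $1<q<\infty$, let $\mathcal B\subset\mathcal A_\nu$ with $|\mathcal B|\le m$, and put $\ell:=\lceil\log_2(2m)\rceil$. Let $\mathcal B_j$ consist of the members of $\mathcal B$ with level in $[j\ell,(j+1)\ell)$. Then for all $a_I\ge0$,*
$$\Big\|\sum_{I\in\mathcal B}a_I\chi_I\Big\|_q^q\ll\sum_{I\in\mathcal B}a_I^q|I|+\sum_j\Big\|\sum_{I\in\mathcal B_j}a_I\nu_I\chi_{\hat I}\Big\|_q^q .$$

*Proof.* Let $\varphi\ge0$ with $\|\varphi\|_{q'}=1$, where $q'=q/(q-1)$. Denote by $\varphi_I$ its mean over $I$ and by $M\varphi$ its dyadic maximal function. Then $\|M\varphi\|_{q'}\ll1$.

Remove from $I\in\mathcal B$ all members of $\mathcal B$ of length at most $2^{-\ell}|I|$, and call the rest $I^\circ$. Then $|I^\circ|\ge|I|/2$, so $\int_I\varphi\le2\int_{I^\circ}M\varphi$. If $I^\circ$ meets $J^\circ$, the levels of $I$ and $J$ differ by less than $\ell$. Thus the sets $I^\circ$ containing a given point come from at most two classes $\mathcal B_j$. By duality,
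$$\Big\|\sum_{\mathcal B}a_I\chi_I\Big\|_q^q\ll\Big\|\sum_{\mathcal B}a_I\chi_{I^\circ}\Big\|_q^q\ll\sum_j\Big\|\sum_{\mathcal B_j}a_I\chi_I\Big\|_q^q.\tag{3.2}$$

Fix $j$. Call $I\in\mathcal B_j$ *principal* if $\varphi_I>2\varphi_J$ for all $J\in\mathcal B_j$ with $J\supsetneq I$. The means at least double along the principal intervals containing a given point. So the sum of $\varphi_I^{q'}\chi_I$ over principal intervals is at most $2(M\varphi)^{q'}$, and Hölder's inequality gives
$$\sum_{I\ \mathrm{principal}}a_I|I|\varphi_I\ll\Big(\sum_{\mathcal B_j}a_I^q|I|\Big)^{1/q}.$$
If $I$ is not principal, then $\varphi_I\le2M\varphi$ on $\hat I$, by (3.1). Hence
$$\sum_{I\ \mathrm{not\ principal}}a_I|I|\varphi_I\le2\sum_{\mathcal B_j}a_I\nu_I\int_{\hat I}M\varphi\ll\Big\|\sum_{\mathcal B_j}a_I\nu_I\chi_{\hat I}\Big\|_q.$$
Add these two estimates, take the supremum over $\varphi$, and substitute in (3.2). ∎

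For nonnegative sequences $\rho_1,\dots,\rho_d$ on $\mathbb Z$ define
$$K_\ell(\rho_1,\dots,\rho_d):=\sup\|(\rho_1\chi_{W_1})*\dots*(\rho_d\chi_{W_d})\|_\infty,$$
where each $W_i$ runs over the intervals of $\ell$ consecutive integers.

**Lemma 3.3.** *Let $\nu_1,\dots,\nu_d$ be densities and let $\Phi:=\Psi_{\nu_1}\times\dots\times\Psi_{\nu_d}$. Then*
$$\mu(m,\Phi)\ll K_\ell(\nu_1,\dots,\nu_d)^\theta,\qquad\ell=\lceil\log_2(2m)\rceil,\tag{3.3}$$
$$\mu(2^{dn},\Phi)\gg\big((\nu_1*\dots*\nu_d)(n)\big)^\theta,\qquad n\ge1.\tag{3.4}$$

*Proof.* The elements $\phi_R$ of $\Phi$ are indexed by rectangles $R=I_1\times\dots\times I_d$ with $I_i\in\mathcal A_{\nu_i}$. Let $h_R$ be the corresponding product of Haar functions. Applying Lemma 3.1 in one variable at a time, and then (2.1), we get
$$\Big\|\sum_{R\in\Lambda}\phi_R\Big\|_p\asymp\Big\|\sum_{R\in\Lambda}|R|^{-1/p}h_R\Big\|_p\asymp\Big\|\Big(\sum_{R\in\Lambda}|R|^{-2/p}\chi_R\Big)^{1/2}\Big\|_p.\tag{3.5}$$

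We first prove (3.3) for $p>2$. Put $q:=p/2$ and $K:=K_\ell(\nu_1,\dots,\nu_d)$. Let $|\Lambda|\le m$.

Fix a coordinate $i$ and let $\mathcal B$ be the set of $i$th sides of the rectangles in $\Lambda$. Let $\Omega_i$ be a disjoint union of copies of $[0,1)$, one for each $I\in\mathcal B$ and one for each class $\mathcal B_j$. Define $u_I$ on $\Omega_i$ to be $\chi_I$ on the copy belonging to $I$, $\nu_I\chi_{\hat I}$ on the copy belonging to the class of $I$, and zero elsewhere. Then $\int u_I=2|I|$, and Lemma 3.2 reads
$$\Big\|\sum a_I\chi_I\Big\|_q\ll\Big\|\sum a_Iu_I\Big\|_{L_q(\Omega_i)},\qquad a_I\ge0.$$
Let $u_R$ be the product of these functions on $\Omega_1\times\dots\times\Omega_d$. Applying the last inequality in each variable, we obtain from (3.5)
$$\Big\|\sum_{R\in\Lambda}\phi_R\Big\|_p^p\ll\int\Big(\sum_n2^{n/q}F_n\Big)^q,\qquad F_n:=\sum_{R\in\Lambda,\ |R|=2^{-n}}u_R .$$

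For fixed $z\in\Omega_i$, consider the sequence $t\mapsto\sum_{|I|=2^{-t}}u_I(z)$. It is bounded either by $\nu_i\chi_W$, with $W$ an interval of $\ell$ integers, or by the indicator of one integer. Since $\nu_i(0)=1$, such an indicator is bounded by a translate of $\nu_i\chi_{[0,\ell)}$. Therefore $F_n\le K$ everywhere, and
$$\Big(\sum_n2^{n/q}F_n\Big)^q\le q\sum_n2^{n/q}F_n\Big(\sum_{s\le n}2^{s/q}F_s\Big)^{q-1}\ll K^{q-1}\sum_n2^nF_n.\tag{3.6}$$
The integral of $\sum2^nF_n$ equals $2^d|\Lambda|$, and $(q-1)/p=\theta$. Thus $D(m,\Phi)\ll K^\theta$.

For $p<2$ we apply the estimate just proved with $p'$ in place of $p$:
$$|\Lambda|=\Big\langle\sum_{\Lambda}|R|^{-1/p}h_R,\sum_\Lambda|R|^{-1/p'}h_R\Big\rangle\ll\Big\|\sum_\Lambda\phi_R\Big\|_pK^\theta|\Lambda|^{1/p'}.$$
Again $D(m,\Phi)\ll K^\theta$, and (3.3) follows from (2.3).

To prove (3.4), put $r:=(\nu_1*\dots*\nu_d)(n)$. We may assume $r>0$. Let $\Lambda$ consist of all the indexing rectangles of volume $2^{-n}$. Then
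$$\int\sum_\Lambda\chi_R=r,\qquad|\Lambda|=2^nr\le2^n(n+1)^{d-1}\le2^{dn}.$$
The $L_2$ norm of the square function in (3.5) equals $2^{n/p}r^{1/2}=|\Lambda|^{1/p}r^{1/2-1/p}$. Its $L_p$ norm is at least this for $p>2$ and at most this for $p<2$. In both cases $D(2^{dn},\Phi)\gg r^\theta$. ∎

*Proof of Theorem 2.* Put $\nu(0):=1$. For $t\ge1$ let $\nu(t)$ be the largest integer power of $2$ not exceeding $t^{\beta-1}/2$. This is a density, and $\nu(t)\asymp(t+1)^{\beta-1}$. Take $\Psi:=\Psi_\nu$.

Let $n\ge1$ and $\lambda:=\min(\ell,n)$. In a representation $n=t_1+\dots+t_d$ with $0\le t_i\in W_i$, some term is at least $n/d$, and it is determined by the others. Each of the others ranges over $W_i\cap[0,n]$, on which the sum of $\nu$ is $\ll\lambda^\beta$. Hence
$$\big((\nu\chi_{W_1})*\dots*(\nu\chi_{W_d})\big)(n)\ll n^{\beta-1}\lambda^{(d-1)\beta}\le\lambda^{d\beta-1}\le\ell^{(d\beta-1)_+}.$$
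At $n=0$ the convolution is at most $1$. Now (3.3) gives the upper estimate.

The full $d$-fold convolution of $\nu$ at $n$ is $\gg n^{d-1}n^{d(\beta-1)}=n^{d\beta-1}$. The lower estimate follows from $\mu\ge1$ and from (3.4) with $n=\lfloor d^{-1}\log_2m\rfloor$. ∎

*Remark 3.1.* Let $a>0$. Replacing $2^{n/q}$ by $2^{2an}$ in (3.6), we get for $p>2$
$$\Big\|\sum_{R\in\Lambda}|R|^{-a}h_R\Big\|_p\ll K^\theta\Big(\sum_{R\in\Lambda}|R|^{1-ap}\Big)^{1/p}.$$
Duality gives the reverse estimate, with $K^{-\theta}$, for $p<2$. So the improvement carries over to the weighted inequalities of [KPT, Theorem 2] for these families of rectangles.

## 4. Proof of Theorem 3

Necessity follows from Section 2. Condition (i) holds because the $\Psi_i$ are greedy, (ii) follows from (2.4) with $m'=1$, and (iii) follows from Theorem 1.

For sufficiency we assemble densities from finite pieces. In the next definition and two lemmas, $g$ is any nonnegative function satisfying (ii). Put $b:=(d+1)^d$ and $B:=2b+1$.

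**Definition 4.1.** An *$(N,C)$-block* is a tuple $(\rho_1,\dots,\rho_d)$ of sequences supported in $[N,BN]$, with values in $\{0\}\cup[1/N,1]$, such that
$$K_\ell(\rho_i:i\in U)\le C\ell^{g(U)}\qquad\text{for all }U\text{ and all }\ell\ge1.$$
A set $S$ is *attainable* if for every $\varepsilon>0$ there is $C\ge1$ with the following property. For all sufficiently large $N$ there is an $(N,C)$-block for which the convolution of the $\rho_i$, $i\in S$, has maximum at least $N^{g(S)-\varepsilon}$.

**Lemma 4.1.** *Let $\alpha_1,\dots,\alpha_d\in[0,1]$ satisfy $\alpha(U):=\sum_{i\in U}\alpha_i\le1+g(U)$ for all $U$. Then the sequences $\rho_i:=N^{\alpha_i-1}\chi_{[N,2N)}$ form an $(N,1)$-block. Every $S$ with $\alpha(S)=1+g(S)$ is attainable by these blocks.*

*Proof.* With $\lambda:=\min(\ell,N)$ we have
$$K_\ell(\rho_i:i\in U)\le\lambda^{|U|-1}N^{\alpha(U)-|U|}\le\lambda^{\alpha(U)-1}\le\ell^{g(U)}.$$
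The convolution over $S$ has sum $N^{\alpha(S)}$ and is supported on at most $dN$ integers. Its maximum is therefore at least $N^{g(S)}/d$. ∎

**Lemma 4.2.** *Let $\mathcal S$ be a family of attainable sets. There are densities $\nu_1,\dots,\nu_d$ such that the bases $\Psi_i:=\Psi_{\nu_i}$ satisfy, for every $p$,*
$$\mu(m,\Psi_T)\ll(\log m)^{g(T)\theta}\quad\text{for all }T,\qquad\gamma(\Psi_S)=g(S)\quad\text{for }S\in\mathcal S.$$
*If the sets in $\mathcal S$ are attainable by blocks with equal components, one can take $\nu_1=\dots=\nu_d$.*

*Proof.* Split the positive integers $s$ into infinite classes, one for each $S\in\mathcal S$ and one additional class. For each $s$ we choose an $(N_s,C_s)$-block $(\rho_i^s)$. In the class of $S$ we use Definition 4.1 with $\varepsilon=1/s$. In the additional class we use Lemma 4.1 with all $\alpha_i=1/d$.

The constant $C_s$ is fixed before $N_s$. Starting from $N_0:=1$, we may therefore put
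$$\eta_s:=C_s^{-1}(2BN_{s-1})^{-d}$$
and then take $N_s$ so large that the block exists, $N_s>dBN_{s-1}$, and $\eta_s\ge N_s^{-1/s}$.

Let $\nu_i(0):=1$. Where $\rho_i^s(t)>0$, let $\nu_i(t)$ be the largest integer power of $2$ not exceeding $\eta_s\rho_i^s(t)$. Elsewhere let $\nu_i(t):=0$. These values are admissible, because
$$2^{-t}\le N_s^{-2}\le\eta_s\rho_i^s(t)\le1/2 .$$
Each $s\ge d$ in the additional class contributes at least $\eta_sN_s^{1/d}/2\ge1/2$ to $\sum_t\nu_i(t)$. Thus $\nu_i$ is a density.

Consider the representations $n=\sum_{i\in T}t_i$ of a given $n>0$ with $t_i\in W_i$ and $\nu_i(t_i)>0$. If the largest term lies in $[N_s,BN_s]$, then $N_s\le n\le dBN_s$. So $s$ is determined by $n$.

Let $U$ be the set of $i$ with $t_i\ge N_s$. The other terms can be chosen in at most $(2BN_{s-1})^d$ ways, each of weight at most $1$. Once they are fixed, the sum over the $t_i$, $i\in U$, is at most $\eta_sC_s\ell^{g(U)}$. Summing over $U\subset T$ gives
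$$K_\ell(\nu_i:i\in T)\le2^d\ell^{g(T)},$$
and (3.3) yields the upper estimate.

Now let $s$ belong to the class of $S$. At some $n\le dBN_s$ the convolution of the $\nu_i$, $i\in S$, is at least
$$(\eta_s/2)^dN_s^{g(S)-1/s}\ge2^{-d}N_s^{g(S)-(d+1)/s}.$$
Letting $s\to\infty$ in this class and using (3.4), we get $\gamma(\Psi_S)\ge g(S)$. The last assertion is clear from the construction. ∎

*Proof of sufficiency in Theorem 3.* Let $g$ satisfy (i)–(iii), so that $g\ge0$. We use the known description of fractionally subadditive functions as maxima of additive ones (see [F]).

Fix $S$. By linear programming duality,
$$\max\{\alpha(S):\ \alpha_i\ge0,\ \alpha(T)\le1+g(T)\text{ for all }T\subset S\}=\min\sum_{T\subset S}c_T(1+g(T)),$$
where the minimum is over the fractional covers of $S$. By (iii), this minimum equals $1+g(S)$.

Take a maximizing $\alpha$ and extend it by zero outside $S$. Then $\alpha_i\le1$ by (i), and $\alpha(U)\le1+g(U)$ for every $U$ by (ii). Lemma 4.1 shows that $S$ is attainable. It remains to apply Lemma 4.2 to the family of all $S$. ∎

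*Proof of Corollary 1.* Put $g:=0$ on $\mathcal K$ and $g:=1/d$ elsewhere. Conditions (i) and (ii) hold. For $T\subsetneq S$ we have
$$(1+g(S))\frac{|T|}{|S|}\le\Big(1+\frac1d\Big)\Big(1-\frac1d\Big)\le1+g(T),$$
and for $T=S$ the two outer expressions are equal. Since $\sum c_T|T|\ge|S|$ for a fractional cover, (iii) follows. For the bases given by the last assertion of Theorem 3, $\mu(m,\Psi_S)$ is bounded exactly when $S\in\mathcal K$. ∎

## 5. Proof of Theorem 4

We need a second kind of block, in which the $k$-fold convolution has a high peak and the other convolutions remain small. The probabilistic part of the construction is in the spirit of [ET].

**Lemma 5.1.** *Let $2\le k\le d$ and $0<\varepsilon<\tau\le1$. There is $C$ such that for all sufficiently large $N$ there is a set of integers $E\subset[N,BN]$ with the following properties. The $k$-fold convolution of $\chi_E$ has maximum at least $N^{\tau-\varepsilon}$, and*
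$$K_\ell(\underbrace{\chi_E,\dots,\chi_E}_{j})\le C\ell^{\max(\lfloor j/k\rfloor\tau,\ j\tau-1)},\qquad1\le j\le d,\quad\ell\ge1.\tag{5.1}$$

*Proof.* Constants in this proof do not depend on $N$ or $\ell$. Put $\delta:=\varepsilon/2$. Form a random set $A$ by including each of $1,\dots,N$ independently with probability $\pi:=N^{\tau-\delta-1}$. With probability tending to one, $|A|\ge N^{\tau-\varepsilon}$.

Let $1\le\ell\le N$ and $1\le v\le d$. Let $W_1,\dots,W_v\subset[1,N]$ be intervals of at most $\ell$ integers, let $e_1,\dots,e_v$ be nonzero integers with $|e_i|\le db$, and let $n\in\mathbb Z$. Denote by $X$ the number of solutions of
$$e_1a_1+\dots+e_va_v=n$$
in *distinct* numbers $a_i\in A\cap W_i$. We claim that, with probability tending to one, all such data satisfy
$$|A\cap W_1|\ll\ell^\tau,\qquad X\ll Q:=\ell^{(v\tau-1)_+}.\tag{5.2}$$
There are $O(N^{2d+2})$ relevant choices of data. Fix an integer $r$ with $r\delta>2d+2$.

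Let $Y$ count the sequences of $r$ solutions in which each solution has an entry not occurring in the preceding ones. At each step at most $(rd)^d$ solutions consist entirely of old entries. Hence $Y\ge(X-(rd)^d)_+^r$.

Given the preceding solutions, there are $O(\ell^{u-1})$ candidates in $W_1\times\dots\times W_v$ with exactly $u\ge1$ new entries, because the equation determines one of these entries. The new entries all belong to $A$ with probability $\pi^u$. Since $\pi\le\ell^{\tau-1}N^{-\delta}$,
$$\ell^{u-1}\pi^u\le\ell^{u\tau-1}N^{-\delta}\le QN^{-\delta}.$$
Thus $\mathbb EY\ll(QN^{-\delta})^r$, and Markov's inequality gives
$$\mathbb P\big(X\ge(rd)^d+Q\big)\ll N^{-r\delta}.$$
Similarly, counting $r$-tuples of distinct elements of $A\cap W_1$ gives
$$\mathbb P\big(|A\cap W_1|\ge r+\ell^\tau\big)\le(\ell\pi/\ell^\tau)^r\le N^{-r\delta}.$$
Summing over the data proves the claim. Fix a set $A$ with $|A|\ge N^{\tau-\varepsilon}$ for which (5.2) holds. Since $A\subset[1,N]$, it then holds for all $\ell\ge1$ and all intervals of at most $\ell$ integers.

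Put $b_i:=(d+1)^{i-1}$ for $1\le i<k$, and $b_k:=-(b_1+\dots+b_{k-1})$. Then $0<|b_i|\le b$. Suppose that $\sum n_ib_i=0$ with integers $0\le n_i\le d$. Uniqueness of the expansion in base $d+1$ gives $n_1=\dots=n_k$. So a vanishing nonempty sum of at most $d$ of the $b_i$, with repetitions allowed, has at least $k$ terms.

Define
$$E:=\{(b+1)N+b_ia:\ 1\le i\le k,\ a\in A\}\subset[N,BN].$$
Each $a\in A$ gives a different representation of $k(b+1)N$ as an ordered sum of $k$ elements of $E$. This proves the first assertion.

For (5.1) we count the representations of a given integer as $x_1+\dots+x_j$ with $x_s\in E\cap W_s$. Write $x_s=(b+1)N+b_{i_s}a_s$. Fix the indices $i_s$ and the partition of $\{1,\dots,j\}$ according to equality of the $a_s$. There are $O(1)$ such choices, and each $a_s$ is then confined to an interval of at most $\ell$ integers.

Suppose that the sum of the $b_{i_s}$ vanishes on $u$ classes of the partition and is nonzero on $v$ classes. Then $ku+v\le j$. By (5.2), the number of representations is $\ll\ell^{u\tau+(v\tau-1)_+}$. This exponent is either $u\tau\le\lfloor j/k\rfloor\tau$ or $(u+v)\tau-1\le j\tau-1$. ∎

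*Proof of Theorem 4.* We begin with necessity. Let $\Psi$ be greedy and put $g_j:=\gamma(\Psi^j)$. By (2.3) and (2.4), the sequence $g_j$ is nondecreasing and $g_{jk}\ge jg_k$. This gives the condition in (b) and the bound $g_d\ge\lfloor d/2\rfloor g_2$.

Theorem A gives $g_2\le1$. Theorem 1, applied to the cover of $[d]$ by all pairs with weights $1/(d-1)$, gives the upper bound in (1.3). Finally, $D(m,\Psi)$ is bounded, so (2.5) and (2.6) imply
$$D(m,\Psi^2)^d\ll\omega(m,\Psi)^d\ll(\log m)^\theta D(m^d,\Psi^d).$$
Hence $dg_2\le1+g_d$.

We turn to sufficiency in (a). Put $\beta:=(1+g_d)/d$. By (1.3), $g_2\le\beta\le(1+g_2)/2\le1$. Define
$$g(U):=\max\big(\lfloor|U|/2\rfloor g_2,\ |U|\beta-1\big).$$
This function is nonnegative and satisfies (ii). Moreover, $g(\{1,2\})=g_2$ and $g([d])=g_d$.

The set $[d]$ is attainable by Lemma 4.1 with all $\alpha_i=\beta$. If $g_2>0$, the set $\{1,2\}$ is attainable by the blocks $(\chi_E,\dots,\chi_E)$ of Lemma 5.1 with $k=2$ and $\tau=g_2$. All these blocks have equal components, so Lemma 4.2 gives the required basis. If $g_2=0$, the upper estimate of that lemma already gives $\gamma(\Psi^2)=0$.

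For sufficiency in (b), put $g(U):=g_{|U|}$. Suppose that $\tau:=g_k>0$. The hypotheses give $\lfloor j/k\rfloor\tau\le g_j$ for all $j\le d$. Since $\tau\le1/(d-1)$, we also have $j\tau-1\le0$ for $j<d$, and $d\tau-1\le\tau\le g_d$. By Lemma 5.1, the set $\{1,\dots,k\}$ is attainable by blocks with equal components.

Apply Lemma 4.2 to the family of these sets. The resulting basis satisfies $\gamma(\Psi^k)=g_k$ whenever $g_k>0$. For $g_k=0$ the same equality follows from the upper estimate. ∎
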